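# RINSE: Sharp Eigengap-Free Tracking Laws for the One-Step QR Refresh of SOAP and Shampoo

Claude

*Autonomous unpublished manuscript*

## Abstract

SOAP and related Shampoo methods avoid eigendecompositions by applying one warm-started QR step to the previous basis. It has been unclear whether this step can follow a drifting Kronecker factor, because eigenvector perturbation bounds fail when eigenvalues cluster or cross. We determine its worst-case error with no eigengap assumption. Let an $m\times m$ factor drift by a relative amount $\delta$ per refresh. The plain step admits no error bound in terms of $\delta$. The sorted step used in practice has relative update error $\Theta(\min\{1,\sqrt{m\delta}\})$. Our main result is that polynomially small Gaussian noise removes the factor $\sqrt m$. At noise level $\sigma$, the preconditioner is accurate in every direction to relative error $\Theta(\sqrt{\delta\log(1/\sigma)})$. At the largest permitted $\sigma$, this bound is logarithmic in the dimension and doubly logarithmic in the condition number. The resulting update, RINSE, tracks exact Shampoo's preconditioner during training without any eigendecomposition.

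## 1. Introduction

Shampoo (Gupta et al., 2018) preconditions a matrix gradient by inverse roots of two Kronecker factors. Computing these roots is expensive, so implementations either reuse them or update them approximately. Nam and Ahn (2026) analyze reuse. Their method, FOAM, controls the relative error of the inverse root through the damping and the refresh frequency.

SOAP (Vyas et al., 2025) updates approximately: it multiplies the old basis by the current factor and orthogonalizes once. Nam and Ahn raise three concerns about this step. They expect its analysis to depend on eigengaps. They show that a small diagonalization residual need not give an accurate inverse root. They also argue that warm-started QR often behaves like a cold start. They leave the analysis of SOAP's basis for future work.

These concerns lead to one question: **how accurate is the preconditioner if one takes a single QR step per refresh and never recomputes the basis?** Individual eigenvectors cannot be tracked without gaps. We show that the preconditioner can be.

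**Contributions.**

- We prove that the QR step with tiny Gaussian noise has error $O(\sqrt{\delta\log(1/\sigma)})$ in the Loewner order, for every drifting sequence that does not react to recent noise. This controls all inverse roots, including their small-eigenvalue directions. A matching lower bound holds in every dimension.
- We prove that the sorted, noise-free step has worst-case update error $\Theta(\min\{1,\sqrt{m\delta}\})$. The upper bound is deterministic. The lower bound starts from an exact eigenbasis and has condition number at most $e$.
- We give an update rule, RINSE, whose guarantee holds when the gradients depend on the optimizer's own preconditioner.

## 2. Related Work

**Shampoo family.** The plain step is Algorithm 4 of Vyas et al. (2025), who follow Wang et al. (2024). Smith (2026, Eq. 2) states the sorted form and studies it empirically. Eschenhagen et al. (2025) iterate QR until a residual test passes. Sun et al. (2026) prove stationarity rates for SOAP and related methods, whereas we study the accuracy of the basis. To our knowledge, no earlier result gives an eigengap-free tracking bound for the full preconditioner.

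**Subspace iteration and tracking.** Hardt and Price (2014) analyze noisy subspace iteration under an eigengap. Gap-free bounds are known for the leading components of a fixed matrix or covariance (Musco and Musco, 2015; Allen-Zhu and Li, 2017; Gu et al., 2026). Chen and Ma (2026) track a leading subspace under drift. Luo et al. (2026) mix a warm start with a Gaussian matrix in low-rank training. Stability theory for time-varying QR methods typically assumes integral separation (Dieci and Van Vleck, 2002), which is an averaged gap condition.

**Proof techniques.** Our Rayleigh quotient estimate is a discrete form of logarithmic convexity (Agmon and Nirenberg, 1967). Monotone partial traces are classical for QR and the Toda flow (Deift et al., 1983). The Gaussian estimate is an elementary version of one by Sankar et al. (2006). The delayed crossing in Appendix E resembles the noisy bifurcation delay of Berglund and Gentz (2002). The contrast between our two bounds parallels that between Henrici's (1962) dimension-dependent bound on non-normality and regularization by noise (Śniady, 2002).

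## 3. Preliminary

**Notations.** Throughout, $m\ge2$, arithmetic is exact, and $C$ is a universal constant whose value may change. Eigenvalues $\lambda_i$ and singular values $s_i$ are in descending order, and $|x|$ is the Euclidean norm. For invertible $X$, $\operatorname{qr}(X)$ is the orthogonal factor in the QR decomposition with positive triangular diagonal. For positive definite $A,B$, the Thompson distance is
$$\operatorname{dist}(A,B)=\min\{r\ge0:\ e^{-r}B\preceq A\preceq e^rB\}.$$

**QR refresh.** Let $A_t\succ0$ be the damped $m\times m$ factor at refresh $t$. We compare three rules.

| Rule | Update |
|---|---|
| Plain | $Q_t=\operatorname{qr}(A_tQ_{t-1})$ |
| Sorted | Order the columns $q$ of $Q_{t-1}$ by decreasing $q^\top A_tq$, then take the plain step |
| Noisy | $Q_t=\operatorname{qr}\big(A_t(I+\sigma Z_t)Q_{t-1}\big)$ |

The matrices $Z_t$ are independent and have independent standard Gaussian entries.

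**Eigenvalue correction.** An orthogonal basis $Q$ represents a factor $A$ by
$$\hat A=Q\operatorname{Diag}(Q^\top AQ)\,Q^\top ,$$
where $\operatorname{Diag}$ keeps the diagonal. Powers of $\hat A$ need no further decomposition.

## 4. Theoretical Objectives: Operator Error and Update Error

### 4.1 Objective 1: Operator Error

The operator error is $\rho=\operatorname{dist}(A,\hat A)$. For $p\ge1$, Lemma B.1 gives
$$\operatorname{dist}(A^{-1/p},\hat A^{-1/p})\le\frac\rho p,\qquad \frac{\|A^{-1/p}-\hat A^{-1/p}\|_F}{\|\hat A^{-1/p}\|_F}\le e^{\rho/p}-1 .$$
Thus $\rho$ controls the relative error that FOAM estimates.

### 4.2 Objective 2: Update Error

The update error $u\in[0,\sqrt2]$ is defined by
$$u^2=\frac{\|\hat A^{-1/4}(A^{1/2}-\hat A^{1/2})\|_F^2}{\operatorname{Tr}\hat A^{1/2}}=2\left(1-\frac{\operatorname{Tr}A^{1/2}}{\operatorname{Tr}\hat A^{1/2}}\right). \tag{1}$$
The equality follows from $\operatorname{Tr}(\hat A^{-1/2}A)=\operatorname{Tr}\hat A^{1/2}$.

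If $\mathbb E[GG^\top]=A$, then $u$ is the relative root-mean-square difference between $\hat A^{-1/2}G$ and $A^{-1/2}G$ in the norm $\|\hat A^{1/4}\cdot\|_F$. It also measures the inflation of $\operatorname{Tr}A^{1/2}$, which governs the regret of one-sided Shampoo (An et al., 2025; Xie et al., 2025).

Write $A^{1/2}=\hat A^{1/4}(I+E)\hat A^{1/4}$. Then $u\le\|E\|_2\le e^{\rho/2}-1$, which together with $u\le\sqrt2$ gives $u\le\rho$. We write $\rho_t,u_t$ for the errors of $(A_t,Q_t)$.

## 5. Tracking Error and Its Inhibitor $\sigma$

**Assumption 5.1.** For some $0<\delta\le1$, $\operatorname{dist}(A_t,A_{t-1})\le\delta$ for all $t\ge1$.

### 5.1 Tracking Error without Noise

**Proposition 5.2 (Plain Refresh).** For every $m,\delta,t$, there are a sequence satisfying Assumption 5.1 and an exact initial eigenbasis for which the plain rule has $\rho_t\ge2\log\cosh(\delta t/2)$.

Sorting removes this failure, at a cost that grows with the dimension.

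**Theorem 5.3 (Sorted Refresh Bound).**

1. Under Assumption 5.1, if $u_0\le\sqrt{32m\delta}$, the sorted rule satisfies
$$u_t\le12\sqrt{m\delta}\qquad\text{for all }t.$$
2. For every $m,\delta$, there is a sequence satisfying Assumption 5.1, with constant simple eigenvalues and condition number at most $e$, on which the sorted rule started from an exact eigenbasis has
$$\lim_{t\to\infty}u_t\ge\tfrac1{25}\min\{1,\sqrt{m\delta}\}.$$

Appendix D proves part 1, and Appendix E proves the lower bounds.

**No eigengap is needed.** Part 1 holds along every trajectory, so $A_t$ may depend on all earlier bases. Eigenvalues may coincide or cross arbitrarily often.

**The cost of width.** In part 2 the factor only rotates, and the iteration settles into a permanent lag. A drift of $1/m$ per refresh already causes constant error.

### 5.2 Tracking Error with Noise

Fix $\Gamma\ge2$ such that every $A_t$ has condition number at most $e^\Gamma$. Choose
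$$0<\sigma\le\Big(\frac{\delta}{8m\Gamma}\Big)^2,\qquad \ell=4\log\frac1\sigma,\qquad k=\Big\lceil\sqrt{\ell/\delta}\,\Big\rceil. \tag{2}$$

**Assumption 5.4 (at time $t\ge2k$).** The matrix $Z_{t-2k+1}$ is independent of $(Q_{t-2k};\,A_{t-2k},\dots,A_t;\,Z_{t-2k+2},\dots,Z_t)$.

This holds at every $t\ge2k$ if the factors and $Q_0$ are independent of the injected noise. Section 6 enforces it during training.

**Theorem 5.5 (Noisy Refresh Bound).** Let $t\ge2k$. Under Assumptions 5.1 and 5.4, from any initial basis, the noisy rule satisfies
$$\rho_t\le C\sqrt{\delta\log(1/\sigma)}$$
with probability at least $1-\sigma$. At the largest $\sigma$ allowed by (2), this reads
$$\rho_t\le C\sqrt{\delta\log(m\Gamma/\delta)} .$$

**Theorem 5.6 (Matching Lower Bound).** Let $m,\delta,\sigma$ satisfy (2), with $\delta\ell\le1/6400$. There is a deterministic sequence satisfying Assumption 5.1, with condition number at most $2$, on which the noisy rule started from an exact eigenbasis has
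$$\max_{t\le20k}\rho_t\ge\tfrac1{25}\sqrt{\delta\log(1/\sigma)}$$
with probability at least $0.9$.

Appendix C proves Theorem 5.5, and Appendix E proves Theorem 5.6.

**Noise removes the cost of width.** Take the sequence of Theorem 5.3(2) with $\delta=1/(2m)$. The plain and sorted rules coincide on it, and their limiting error is at least $1/25$. On the same sequence, noise of size $\sigma\asymp m^{-4}$ gives error $O(\sqrt{\log m/m})$.

**Warm and cold starts.** Theorem 5.5 uses only the last $2k$ steps, starting from an arbitrary basis. Theorem 5.6 shows that an exact start does no better in the worst case. This gives a precise form to Nam and Ahn's cold-start interpretation. For a fixed matrix, every $\delta$ is admissible, and the error after $2k$ steps is $O(\log(m\Gamma k)/k)$.

## 6. Proposed Method: RINSE Update

During training, the gradients depend on the basis in use. RINSE (**R**andomly **I**njected **N**oise for **S**tale **E**igenbases) therefore keeps a working basis separate from the one the optimizer uses.

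**Algorithm 1: RINSE update for one factor.**

1. Initialize the working basis $Q$ and the published basis $\bar Q$ to $I$.
2. Every $\mathbf f$ iterations, draw a fresh Gaussian $Z$ and set $Q\leftarrow\operatorname{qr}(A(I+\sigma Z)Q)$, where $A$ is the current damped factor.
3. After every $2k$ such refreshes, set $\bar Q\leftarrow Q$.
4. Precondition with $\hat A^{-1/p}=\bar Q\operatorname{Diag}(\bar Q^\top A\bar Q)^{-1/p}\bar Q^\top$.

For gradients $G_i\in\mathbb R^{m\times n}$, let $L_0=0$, $R_0=0$ and
$$L_i=\beta L_{i-1}+(1-\beta)G_iG_i^\top,\qquad R_i=\beta R_{i-1}+(1-\beta)G_i^\top G_i .$$
The exact preconditioner is $P_i=(L_i+\epsilon I)^{-1/p}\otimes(R_i+\epsilon I)^{-1/p}$, with $p\ge1$. Let $\hat P_i$ be the one obtained by applying Algorithm 1 to both factors.

**Corollary 6.1 (Preconditioner Gap Bound).** Suppose that $\|G_i\|_2\le\bar G$ and $\delta:=(1-\beta^{\mathbf f})\bar G^2/\epsilon\le1$. The gradients may depend arbitrarily on previously published bases and on randomness independent of the injected noise. Take $\Gamma=\max\{2,\log(1+\bar G^2/\epsilon)\}$, and choose $\sigma,k$ by (2) with $\max\{m,n\}$ in place of $m$. Then, with probability at least $1-T\sigma$,
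$$\operatorname{dist}(P_i,\hat P_i)\le\frac Cp\sqrt{\delta\log(1/\sigma)}\qquad\text{for all }i\le T .$$

*Proof.* Over at most $\mathbf f$ iterations, a factor changes by the difference of two positive semidefinite matrices of norm at most $(1-\beta^{\mathbf f})\bar G^2$. The damped factors dominate $\epsilon I$, so Assumption 5.1 holds.

Gradients between two publications do not depend on the noise drawn in that window. Thus Assumption 5.4 holds at each publication time, and we apply Theorem 5.5 with a union bound. The initial basis is exact.

Between publications, the factor and its diagonal in $\bar Q$ each move by at most $2k\delta\le4\sqrt{\delta\ell}$. The triangle inequality and Lemma B.1 finish the proof. ∎

## 7. Conclusion

One QR step per refresh can maintain an accurate preconditioner without any separation of eigenvalues. Sorting gives update error of order $\sqrt{m\delta}$. Tiny noise gives operator error of order $\sqrt{\delta\log(1/\sigma)}$. Both rates are sharp, and RINSE attains the second during training.

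# Supplementary

## A. Limitations and Future Works

- **Scope.** We bound preconditioner errors, not regret. We report no experiments and have not optimized constants. The value of $\delta$ in Corollary 6.1 is a worst-case estimate that requires substantial damping. The theorems apply with any valid bound on the actual drift.
- **SOAP's second moments.** If the gradient second moment is $A\otimes B$, its diagonal in the product basis gives exactly $\hat A\otimes\hat B$. We do not analyze the lag in SOAP's separate running average. For non-Kronecker second moments, the choice of basis inside an eigenvalue cluster can still matter.
- **Other sources of noise.** We leave open whether rounding errors or minibatch noise can replace the injected noise, and whether Theorem 5.5 survives sorting.

## B. Technical Lemmas

**Lemma B.1 (Thompson distance).** The function $\operatorname{dist}$ is a metric invariant under congruence. If $\operatorname{dist}(A,B)\le r$, then:

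1. $\operatorname{dist}(A^a,B^a)\le|a|r$ for $|a|\le1$, and $\|\log A-\log B\|_2\le r$.
2. Corresponding diagonal entries, sorted diagonal entries and sorted eigenvalues differ by a factor of at most $e^r$.
3. $\|A-B\|\le(e^r-1)\|B\|$ in the spectral and Frobenius norms.
4. $\operatorname{dist}(A\otimes A',B\otimes B')\le r+\operatorname{dist}(A',B')$.

*Proof.* These are standard consequences of the definition, operator monotonicity and Weyl's monotonicity principle (Bhatia, 1997). For the Frobenius bound, $\pm Y\preceq cB$ implies $\operatorname{Tr}((cB-Y)(cB+Y))\ge0$. ∎

**Lemma B.2 (Rayleigh quotients).** For symmetric $H$, put $r_H(x)=x^\top Hx/|x|^2$. Then
$$r_H(x)\le\log\frac{|e^Hx|}{|x|}\le r_H(e^Hx),\qquad |r_H(x)-r_H(y)|\le(\lambda_1(H)-\lambda_m(H))\sin\angle(x,y).$$

*Proof.* The function $\tau\mapsto\log|e^{\tau H}x|$ is convex, with derivative $r_H(e^{\tau H}x)$. For unit vectors, $xx^\top-yy^\top$ has eigenvalues $\pm\sin\angle(x,y)$ and zeros. ∎

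**Lemma B.3 (Smallest singular value).** If $F$ is a fixed $j\times j$ matrix and $Z$ is standard Gaussian, then $\mathbb P(s_j(F+\sigma Z)\le x)\le j^{3/2}x/\sigma$.

*Proof.* On this event, some column lies within $\sqrt j\,x$ of the span of the others. Conditioned on the other columns, that distance is the absolute value of a Gaussian with variance $\sigma^2$. Bound its density and sum over the columns. ∎

**Lemma B.4 (Summation by parts).** If $c_0=0$ and $F_j=\sum_{i\ge j}z_i$, then $\sum_ic_iz_i=\sum_j(c_j-c_{j-1})F_j$.

## C. Proof of Noisy Refresh Bound (Theorem 5.5)

The first $k$ steps of the window put the columns in approximately the right spectral order. The next $k$ steps contract all couplings between separated parts of the spectrum. We then add these couplings over dyadic scales.

Relabel the times $t-2k,\dots,t$ as $0,\dots,2k$. Put
$$H_s=\log A_s,\qquad \mu_j=\lambda_j(H_0),\qquad w=7\delta k+\ell/k .$$
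Then $\|H_s-H_{s-1}\|_2\le\delta$ and $k\ge2$. Also $7\sqrt{\delta\ell}\le w\le15\sqrt{\delta\ell}$, so it suffices to prove $\rho_{2k}\le Cw$.

Set $X=(I+\sigma Z_1)Q_0$, $J_1=I$, and $J_s=I+\sigma Z_s$ for $s\ge2$. For $s\ge1$,
$$Q_s=\operatorname{qr}(A_sJ_s\cdots A_1J_1X).$$
Let $M=A_kJ_k\cdots A_1J_1$, and let $V$ contain its ordered right singular vectors. Write $V_j,X_j$ for the first $j$ columns of $V,X$. Let $\mathcal X_j$ be the range of $X_j$, with $\mathcal X_0=\{0\}$.

**Step 1. (Good event)** Consider the conditions:

- (E1) Every entry of $Z_1,\dots,Z_{2k}$ has magnitude at most $8/\sqrt\sigma$.
- (E2) $s_j(V_j^\top X_j)\ge2e^{-\ell}$ for every $j$.

By (2), $2k\le8/\sigma$ and $m^2\le1/\sigma$. So (E1) fails with probability at most $16\sigma^{-2}e^{-32/\sigma}\le\sigma/2$.

By Assumption 5.4, $Z_1$ is independent of $(M,Q_0)$. Since $e^{-\ell}=\sigma^4$, Lemma B.3 shows that (E2) fails with probability at most $2m^{5/2}\sigma^3\le\sigma/2$.

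Assume both conditions from now on. Then $\sigma\|Z_s\|_2\le8m\sqrt\sigma\le\delta/\Gamma\le1/2$. Hence $J_s$ and $J_s^{-\top}$ turn any vector by an angle whose sine is at most $\delta/\Gamma$. They change its log-length by at most $2\delta/\Gamma\le\delta$.

Since $\|X\|_2\le2$, every unit vector in $\mathcal X_j$ has a projection of length at least $e^{-\ell}$ on the range of $V_j$. The same holds for the orthogonal complements of these two subspaces, which have the same largest principal angle.

**Step 2. (Spectral ordering)** Define forward and dual orbits by
$$x_s=A_sJ_sx_{s-1},\qquad y_s=A_s^{-1}J_s^{-\top}y_{s-1}.$$
The product $y_s^\top x_s$ is constant. As $x_0$ ranges over $\mathcal X_j$, $x_s$ ranges over the span of columns $1,\dots,j$ of $Q_s$. As $y_0$ ranges over $\mathcal X_{j-1}^\perp$, $y_s$ ranges over the span of columns $j,\dots,m$.

For a forward orbit, put $r_s=r_{H_s}(x_s)$ and $g_s=\log(|x_s|/|x_{s-1}|)$. Step 1 and Lemma B.2 give $r_{H_s}(J_sx_{s-1})\ge r_{s-1}-2\delta$, and then
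$$r_s\ge r_{s-1}-2\delta,\qquad r_{s-1}-3\delta\le g_s\le r_s+\delta. \tag{3}$$
Summing over $s\le k$ yields
$$kr_0-3\delta k^2\le\log\frac{|Mx_0|}{|x_0|}\le kr_k+\delta k^2. \tag{4}$$

Apply the left inequality on the span of the top $j$ eigenvectors of $H_0$. The min-max principle gives $\log s_j(M)\ge k\mu_j-3\delta k^2$.

For $x_0\in\mathcal X_j$, Step 1 gives $|Mx_0|\ge e^{-\ell}s_j(M)|x_0|$. The right inequality in (4) now yields $r_k\ge\mu_j-4\delta k-\ell/k$. By (3), for $k<s\le2k$,
$$r_{H_s}(x_s)\ge\mu_j-w,\qquad |x_s|\ge e^{\mu_j-w}|x_{s-1}|\qquad(x_0\in\mathcal X_j). \tag{5}$$

The same argument applies to dual orbits, with $-H_s$ and $M^{-\top}$ in place of $H_s$ and $M$. The right singular vectors of $M^{-\top}$ are those of $M$ in reverse order. Therefore, for $k<s\le2k$,
$$r_{H_s}(y_s)\le\mu_j+w,\qquad |y_s|\ge e^{-\mu_j-w}|y_{s-1}|\qquad(y_0\in\mathcal X_{j-1}^\perp). \tag{6}$$

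**Step 3. (Contraction of corner blocks)** Let $i<j$ satisfy $\Delta:=\mu_i-\mu_j\ge8w$. Take $x_0\in\mathcal X_i$ and $y_0\in\mathcal X_{j-1}^\perp$, and put
$$c_s=\frac{|y_s^\top H_sx_s|}{|x_s||y_s|}.$$
Since $x_s\perp y_s$, we have $c_k\le\Gamma$. Since $A_s$ commutes with $H_s$,
$$y_s^\top H_sx_s=y_{s-1}^\top J_s^{-1}H_sJ_s\,x_{s-1}.$$
Let $h$ be the midpoint of the spectrum of $H_s$. Then $J_s^{-1}H_sJ_s-H_s=J_s^{-1}[H_s-hI,\,J_s-I]$, which has norm at most $2\delta$.

By (5) and (6), the product $|x_s||y_s|$ grows by a factor of at least $e^{\Delta-2w}\ge e^{3\Delta/4}$ at each step $s>k$. With $q=e^{-3\Delta/4}$, we obtain
$$c_s\le q\,(c_{s-1}+3\delta)\qquad(k<s\le2k).$$
Moreover $q^{k-1}\le e^{-3wk}\le e^{-3\ell}\le\delta/\Gamma$. Consequently
$$c_{2k}\le c(\Delta):=\frac{4\delta}{e^{3\Delta/4}-1}\le\frac{6\delta}{\Delta}. \tag{7}$$

Write $A,H,Q$ for the matrices at time $2k$. Inequality (7) bounds the spectral norm of the block of $Q^\top HQ$ with rows $j,\dots,m$ and columns $1,\dots,i$.

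**Step 4. (Summation over scales when $w\le1/8$)** Let $\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_m)$ and $E=Q^\top HQ-\Lambda$. We claim that
$$\|e^{-\tau\Lambda}Ee^{\tau\Lambda}\|_2\le Cw\qquad(0\le\tau\le1/2). \tag{8}$$

Put $h_\nu=2^\nu\cdot8w$, and let $\nu_*$ be the largest $\nu$ with $h_\nu\le1$. At level $\nu$, place index $i$ in bin $\lfloor\mu_i/h_\nu\rfloor$. The *offset* of a block is the difference of its two bin numbers. Call a block *near* if its offset is $0$ or $\pm1$.

An entry that is near at one level is near at the next. So the entries split into three groups of blocks:

1. Blocks that are near at level $0$.
2. For each $0\le\nu<\nu_*$, level-$\nu$ blocks that are not near but lie in a near block of level $\nu+1$. Their offsets are $\pm2$ or $\pm3$.
3. Blocks that are not near at level $\nu_*$.

Blocks with the same level and offset $a$ use disjoint rows and disjoint columns. The norm of their sum is therefore the largest of their norms. Conjugation by $e^{\tau\Lambda}$ multiplies the norm of such a block by at most $e^{(|a|+1)h_\nu/2}$.

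By (5) and (6), the principal submatrix of $Q^\top HQ$ on indices $i,\dots,j$ has spectrum in $[\mu_j-w,\mu_i+w]$. Thus a near block of $E$ at level $0$ has norm at most $2h_0+w=17w$. By (7) and symmetry, a block with $|a|\ge2$ has norm at most $c((|a|-1)h_\nu)$.

The left side of (8) is therefore at most
$$51e\,w+\sum_{\nu\ge0}4e^2\,\frac{6\delta}{h_\nu}+2\sum_{a\ge2}e^{(a+1)h_{\nu_*}/2}\,c\big((a-1)h_{\nu_*}\big)\le C\Big(w+\frac\delta w+\delta\Big).$$
The last series converges geometrically because $3/4>1/2$ and $h_{\nu_*}\in(1/2,1]$. Since $w^2\ge\delta$, this proves (8).

Now $Y(\tau)=e^{-\tau\Lambda}e^{\tau(\Lambda+E)}$ solves $Y'=e^{-\tau\Lambda}Ee^{\tau\Lambda}\,Y$ with $Y(0)=I$. By Grönwall's inequality, the singular values of $Y(1/2)$ lie in $[e^{-Cw},e^{Cw}]$. Since $Y(1/2)Y(1/2)^\top=e^{-\Lambda/2}Q^\top AQ\,e^{-\Lambda/2}$, we conclude that
$$\operatorname{dist}(Q^\top AQ,\,e^\Lambda)\le Cw. \tag{9}$$

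**Step 5. (The case $w>1/8$)** We have $Ay_{2k}=J_{2k}^{-\top}y_{2k-1}$. So (6) gives $|Ay|\le e^{\mu_j+2w}|y|$ on the span of columns $j,\dots,m$ of $Q$.

For integers $a,b$, let $\Pi_a$ be the spectral projector of $H$ for $[a,a+1)$. Let $Q^{(b)}$ contain the columns with $\mu_j\in[b,b+1)$. Then $\|\Pi_aQ^{(b)}\|_2\le\min\{1,e^{b-a+1+2w}\}$. The corresponding block of $A^{1/2}Qe^{-\Lambda/2}$ has norm at most
$$e^{(a-b+1)/2}\min\{1,e^{b-a+1+2w}\}.$$
Summing over the offsets $a-b$ gives $\|A^{1/2}Qe^{-\Lambda/2}\|_2\le Ce^w$. In the same way, (5) gives $\|A^{-1/2}Qe^{\Lambda/2}\|_2\le Ce^w$. Hence the distance in (9) is at most $2w+C$, and (9) holds in this case too.

**Step 6. (Eigenvalue correction)** Taking diagonals in (9) gives $\operatorname{dist}(\operatorname{Diag}(Q^\top AQ),e^\Lambda)\le Cw$. The triangle inequality yields $\rho_{2k}\le2Cw$. ∎

## D. Proof of Sorted Refresh Bound (Theorem 5.3, Part 1)

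For $B=Q^\top AQ$, let $d_1\ge\dots\ge d_m$ be its sorted diagonal entries and $\lambda_i$ its eigenvalues. Define
$$N=\sum_i\sqrt{d_i},\qquad S=\sum_i\sqrt{\lambda_i},\qquad \psi=\frac1S\sum_ii\big(\sqrt{d_i}-\sqrt{\lambda_i}\big).$$
By (1), $u^2=2(N-S)/N$. In particular, $u\le1$ implies $N\le2S$. We repeatedly use the concavity bound
$$\sqrt x-\sqrt y\ge\frac{x-y}{2\sqrt x}. \tag{10}$$

**Step 1. (Size of the potential)** We show that
$$0\le\psi\le m\,u\,N/S. \tag{11}$$
Schur's majorization theorem gives $\sum_{i\ge j}(d_i-\lambda_i)\ge0$ for all $j$. Then (10) and Lemma B.4, with $c_i=i/(2\sqrt{d_i})$, give $\psi\ge0$.

With $c_i=1/\sqrt{d_i}$, Lemma B.4 gives $\sum_i\lambda_i/\sqrt{d_i}\le N$. Hence
$$\sum_i\frac{(\sqrt{d_i}-\sqrt{\lambda_i})^2}{\sqrt{d_i}}\le2(N-S)=u^2N.$$
Cauchy–Schwarz now gives $\sum_i|\sqrt{d_i}-\sqrt{\lambda_i}|\le uN$, which proves (11).

**Step 2. (One sorted step)** Keep $A$ fixed, order the basis so that $B_{ii}=d_i$, and let primes denote quantities after the step. We show that
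$$u'\le u,\qquad \psi'\le\psi-u^2/4. \tag{12}$$

Take Cholesky factorizations $B=KK^\top$ and $K^\top K=K_1K_1^\top$. Since $B^2=(KK_1)(KK_1)^\top$, the triangular QR factor of $B$ is $U=(KK_1)^\top$. Thus $B'=UBU^{-1}=K_1^\top K_1$.

Passing from $KK^\top$ to $K^\top K$ decreases the sum of diagonal entries $j,\dots,m$ by $\sum_{i\ge j>a}K_{ia}^2\ge d_j-K_{jj}^2$. The same identity for $K_1$ gives a further nonnegative decrease. Therefore
$$\sum_{i\ge j}(d_i-B'_{ii})\ge d_j-K_{jj}^2\ge0.$$
Apply (10) and Lemma B.4. The weights $c_i=1/(2\sqrt{d_i})$ give $N'\le N$, so $u'\le u$. The weights $c_i=i/(2\sqrt{d_i})$ satisfy $c_j-c_{j-1}\ge1/(2\sqrt{d_j})$, so
$$\sum_ii\Big(\sqrt{d_i}-\sqrt{B'_{ii}}\Big)\ge\sum_j\frac{d_j-K_{jj}^2}{2\sqrt{d_j}}\ge\frac12\sum_j\big(\sqrt{d_j}-K_{jj}\big)\ge\frac{N-S}2 .$$
The last inequality holds because $\operatorname{Tr}K$ is at most the nuclear norm $\|K\|_*=S$. Sorting the new diagonal can only decrease $\sum_ii\sqrt{B'_{ii}}$. Finally, $(N-S)/(2S)\ge u^2/4$, which proves (12).

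**Step 3. (Effect of drift)** Keep $Q$ fixed, and replace $B$ by $\tilde B$ with $\operatorname{dist}(B,\tilde B)\le\delta\le1/2$. We show that
$$\tilde u\le u+\delta,\qquad\text{and}\qquad\tilde\psi\le\psi+4m\delta\ \text{ if }u\le1. \tag{13}$$

When $u\le1$, the two ratios whose difference defines $\psi$ are at most $2m$ and $m$. Each changes by a factor in $[e^{-\delta},e^\delta]$. This proves the second claim.

For the first claim, join the matrices by $B(\tau)=B^{1/2}e^{\tau F}B^{1/2}$, $0\le\tau\le1$, where $F=\log(B^{-1/2}\tilde BB^{-1/2})$. Along this path, $\pm\dot B(\tau)\preceq\delta B(\tau)$. Suppress $\tau$ and write $D=\operatorname{Diag}B$. Then $|\dot N|\le\delta N/2$, and
$$\begin{aligned}|\dot N-\dot S|&=\tfrac12\big|\operatorname{Tr}\big((D^{-1/2}-B^{-1/2})\dot B\big)\big|\\&\le\tfrac\delta2\big\|B^{1/2}D^{-1/2}(B^{1/2}-D^{1/2})\big\|_*\\&\le\tfrac\delta2\|B^{1/2}D^{-1/4}\|_F\,\|D^{-1/4}(B^{1/2}-D^{1/2})\|_F=\tfrac\delta2uN.\end{aligned}$$
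Hence $|\frac{d}{d\tau}u^2|\le\delta u+\delta u^2/2\le2\delta u$. So $u$ changes by at most $\delta$.

**Step 4. (Uniform bound in time)** If $72m\delta>1$, then $u_t\le\sqrt2\le12\sqrt{m\delta}$. Otherwise put $a=\sqrt{32m\delta}$, so that $3a/2\le1$. We prove $u_t\le3a/2$ by induction.

Suppose the bound holds before time $t$ and that $u_t>a$. Let $s<t$ be the last time with $u_s\le a$. For $s<r\le t$, (12) and (13) give
$$\psi_r\le\psi_{r-1}+4m\delta-u_r^2/4\le\psi_{r-1}-4m\delta .$$
By (11), $\psi_s\le2ma$ and $\psi_t\ge0$. Thus $(t-s)\delta\le a/2$. Each refresh increases $u$ by at most $\delta$, so $u_t\le3a/2\le12\sqrt{m\delta}$. ∎

## E. Proof of Lower Bounds

### E.1 A Delayed Crossing (Proposition 5.2 and Theorem 5.6)

Take $A_t=\operatorname{diag}(1,e^{\delta t},\dots,e^{\delta t})$. Let $q_t$ be the first column of $Q_t$, and let $\theta_t\in[0,\pi/2]$ be its angle with the first coordinate axis. Multiplication by $A_t$ multiplies the tangent of this angle by $e^{\delta t}$.

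*Proof of Proposition 5.2.* Since $A_0=I$, every initial basis is exact. Choose one with $\tan\theta_0=e^{-\delta t(t+1)/2}$, so that $\theta_t=\pi/4$. The vector $q_t$ is an eigenvector of $\hat A_t$ with eigenvalue $q_t^\top A_tq_t$. Hence $A_t^{-1}\preceq e^{\rho_t}\hat A_t^{-1}$ gives
$$e^{\rho_t}\ge(q_t^\top A_tq_t)(q_t^\top A_t^{-1}q_t)=\cosh^2(\delta t/2).\qquad∎$$

*Proof of Theorem 5.6.* Take $Q_0=I$, and freeze the sequence after time $20k$. Since $20k\delta\le40\sqrt{\delta\ell}\le1/2$, the condition number is at most $2$, and we may take $\Gamma=2$.

**Step 1. (Early times)** By Markov's inequality, $\sigma|Z_tq_{t-1}|\le\sqrt\sigma$ for all $t\le20k$, except with probability at most $20km\sigma\le\sqrt\sigma\le1/32$. On this event,
$$\theta_t\le e^{\delta t}(\theta_{t-1}+2\sqrt\sigma),\qquad\text{and hence}\qquad\theta_t\le2t\sqrt\sigma\,e^{\delta t^2}. \tag{14}$$
Let $t_0=\sqrt{\ell/\delta}/8$. We have
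$$\sqrt\ell\le2\sigma^{-3/16},\qquad \delta^{-1/2}\le\sigma^{-1/4}/\sqrt{32},\qquad e^{\delta t_0^2}=\sigma^{-1/16}.$$
Thus $\theta_t\le1/(2\sqrt{32})<\pi/8$ for $t\le t_0$.

**Step 2. (Late times)** Apply (5) with $j=1$ to the window ending at time $20k$. Since $w\le8\delta k$, with probability at least $1-\sigma$,
$$20k\delta\sin^2\theta_{20k}\ge18k\delta-w\ge10k\delta.$$
So $\theta_{20k}\ge\pi/4$.

**Step 3. (Error during the crossing)** Both events hold with probability at least $0.9$. Let $t$ be the first time with $\theta_t\ge\pi/8$. Then $t_0<t\le20k$, and (14) gives $\theta_t\le e^{1/2}(\pi/8+1/16)<\pi/4$. Therefore
$$2(e^{\rho_t}-1)\ge|(A_t-\hat A_t)q_t|=(e^{\delta t}-1)\sin\theta_t\cos\theta_t\ge\frac{\delta t_0}3=\frac{\sqrt{\delta\ell}}{24}.$$
It follows that $\rho_t\ge\sqrt{\delta\ell}/50=\sqrt{\delta\log(1/\sigma)}/25$. ∎

### E.2 A Permanent Lag (Theorem 5.3, Part 2)

It suffices to prove $\lim_tu_t\ge\sqrt{m\delta}/17$ when $m\delta\le1/2$. For larger $\delta$, use the sequence built for $1/(2m)$. In this subsection, put $n=m-1$ and $\gamma=\sqrt{\delta/n}$. Then $\gamma\le1/2$ and $n\gamma\le1$.

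**Step 1. (Construction)** For a $2\times2$ matrix $g$, let $\Phi(g)$ be the restriction of $g^{\otimes n}$ to symmetric tensors. Write it in the orthonormal basis of normalized monomials $e_1^{n-i}e_2^i$, $0\le i\le n$. The map $\Phi$ preserves products, transposes, and upper triangular matrices with positive diagonal. Hence $\operatorname{qr}(\Phi(g))=\Phi(\operatorname{qr}(g))$.

Let $O_\theta$ be the planar rotation by $\theta$, and let $a=\operatorname{diag}(e^{\gamma/2},e^{-\gamma/2})$. Define $\omega>0$ by $\tan(\pi/8+\omega)=e^\gamma\tan(\pi/8)$. Since $(\log\tan x)'=2/\sin2x\ge2$, we have $\omega\le\gamma/2\le1/4$. Set
$$A_t=\Phi(O_{t\omega}\,a\,O_{t\omega}^\top),\qquad Q_0=I.$$
The eigenvalues are $e^{\gamma(n/2-i)}$, so the condition number is $e^{n\gamma}\le e$.

The path $b(\theta)=O_\theta aO_\theta^\top$ satisfies $\|b^{-1/2}b'b^{-1/2}\|_2=2\sinh(\gamma/2)$. Integrating and taking tensor powers gives
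$$\operatorname{dist}(A_t,A_{t-1})\le2n\omega\sinh(\gamma/2)\le n\gamma^2=\delta .$$

**Step 2. (The plain iteration)** The plain rule gives $Q_t=\Phi(O_{t\omega-\theta_t})$, where
$$\theta_0=0,\qquad\tan\theta_t=e^{-\gamma}\tan(\theta_{t-1}+\omega).$$
This recursion is increasing in $\theta_{t-1}$ and fixes $\pi/8$. It has no smaller nonnegative fixed point, because $\log\tan(\theta+\omega)-\log\tan\theta$ is strictly decreasing on $(0,\pi/8]$. Hence $\theta_t\uparrow\pi/8$.

**Step 3. (Sorting never acts)** Before step $t$, the factor in the current basis is $\Phi(b)$, where $b=b(\varphi)$ and $\varphi=\theta_{t-1}+\omega\le\pi/8+1/4$. Thus $\cos2\varphi>1/4$. The entries of $b$ are
$$b_{11},\,b_{22}=\cosh\tfrac\gamma2\pm\sinh\tfrac\gamma2\cos2\varphi,\qquad b_{12}=\sinh\tfrac\gamma2\sin2\varphi .$$
Put $\eta=\tanh(\gamma/2)$ and $z=b_{12}^2/(b_{11}b_{22})$. Since $\det b=1$, we have $z\le\eta^2$. Since $n\eta\le1/2$,
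$$b_{11}/b_{22}>1+\eta/2\ge1+nz .$$

Expanding the monomials gives
$$\Phi(b)_{ii}=b_{11}^{\,n-i}b_{22}^{\,i}\,p_i,\qquad p_i=\sum_{l\ge0}\binom{n-i}{l}\binom il z^l .$$
Pascal's identity and $\binom{n-i-1}{l+1}\le n\binom{n-i}{l}$ give $p_{i+1}\le(1+nz)p_i$. The diagonal is therefore strictly decreasing. By induction, the sorted and plain iterations coincide.

**Step 4. (Limiting error)** The matrices $Q_t^\top A_tQ_t$ converge to $B=\Phi(b(\pi/8))$. Differentiating $\Phi$ at the identity shows that
$$\log B=\gamma(S_z+S_x)/\sqrt2 .$$
Here $S_z=\operatorname{diag}(n/2,\dots,-n/2)$, and $S_x=\Phi(O_{\pi/4})S_z\Phi(O_{\pi/4})^\top$ is tridiagonal with zero diagonal. In particular, $\|S_x\|_F^2=m(m^2-1)/12$.

Both $B$ and $D=\operatorname{Diag}B$ have spectrum in $[e^{-1/2},e^{1/2}]$. A scalar Lipschitz function has the same Lipschitz constant on symmetric matrices in the Frobenius norm. Applying this fact to the logarithm and using (1),
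$$\lim_tu_t^2\ge\frac{\|B^{1/2}-D^{1/2}\|_F^2}{e^{1/2}m}\ge\frac{\|\log B-\log D\|_F^2}{4em}\ge\frac{\gamma^2(m^2-1)}{96e}=\frac{(m+1)\delta}{96e}.$$
The third inequality keeps only the off-diagonal entries. Since $96e<17^2$, the claim follows. ∎
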